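# The Long-Run Cost of Dropping Round-Robin Coordination on Equally Shared Server Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Round-Robin Synchronous Parallel (R²SP) uses a coordinator to stagger the transfers of workers that share a parameter server. We ask whether uncoordinated workers would eventually stagger themselves, and what it costs if they do not. We study a noise-free model with identical workers, equal transfer sizes and equally shared links, in which all workers are launched within about one iteration. Suppose that there are at least two links, no more links than workers, and enough bandwidth to run at full speed without collisions. Then a collision present at launch never dies out. We prove a lower bound on the resulting long-run slowdown for every such launch. If no worker initially finds more than half a transfer of backlog, we determine the long-run iteration time exactly, and a single late worker attains the lower bound. The formula comes from identifying a shared link with a discrete Pitman transform, the map behind the box-ball soliton system. The threshold of one half is sharp for keeping collisions pairwise. When bandwidth is insufficient, almost every launch is strictly slower than R²SP.**

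***Index Terms*—Distributed Machine Learning, Synchronization, Network Contention, Processor Sharing, Box-Ball System**

## I. Introduction

In the Parameter Server (PS) architecture, each worker repeatedly pulls the model, computes a gradient and pushes it back. Workers that communicate together must divide the server's bandwidth. Zhang et al. [1], extending [2], address this with R²SP, in which a coordinator releases the workers in a fixed order and at even gaps. Their case against the ASynchronous Parallel (ASP) scheme rests partly on the observation that uncoordinated transfers can collide.

However, a collision delays the workers involved, and so changes when they next communicate. Collisions might therefore push the workers apart until none is left. A first-come-first-served link does this in one pass. If a shared link did it eventually, the coordinator would only shorten a transient.

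In this paper we ask: *does contention dissolve without a coordinator, and if not, how much does it cost in the long run?* We consider $N$ identical deterministic workers, launched within about one iteration, that make unit transfers over $p\ge2$ equally shared links. Let $T_0$ be the iteration time of a lone worker. Our first three results assume $p\le N\le T_0$.

1. **Contention persists.** Every launch with a collision has a long-run iteration time above $T_0$ by an explicit amount, however many transfers later overlap (Theorem 1). For $p=2$ and $N=T_0$, a one-time delay $\delta\le1/2$ of one worker costs all workers $N\delta/(N-1)$ per iteration, on average, forever.
2. **Small collisions are exactly solvable.** If the initial backlog is at most $1/2$, the long-run iteration time is an explicit function of a *collision spectrum* read from the launch times (Theorem 2).
3. **Larger collisions can cascade.** In a suitable cluster, one collision of size slightly above $1/2$ brings arbitrarily many workers onto a link together (Theorem 3).

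For $N>T_0$, we show that almost every launch leaves a link idle for a positive fraction of the time, which R²SP avoids (Proposition 1).

## II. Research Background

### A. Distributed Training over Shared Links

We take the duration of an uncontended transfer as the time unit.

**Assumption 1.** (Equal Sharing) *An iteration consists of one unit transfer on each of the links $0,\dots,p-1$, in this order, where $p\ge2$. Between links $t$ and $t+1$, every worker computes for a fixed time $c_t\ge0$. A link with $\nu$ active transfers serves each at rate $1/\nu$. Under ASP, a worker begins its next iteration immediately.*

Thus $T_0=p+\sum_t c_t$. A full-duplex server has $p=2$, and larger $p$ describes shards visited one after another.

**Assumption 2.** (Launch Window) *The workers start at times $0=a_0\le a_1\le\dots\le a_{N-1}\le T_0-1$.*

**Assumption 3.** (Sufficient Bandwidth) *We have $p\le N\le T_0$. We call $s=T_0-N$ the slack.*

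When $N\le T_0$, any $N$ phases modulo $T_0$ have a gap of at least one. Assumption 2 therefore allows every arrangement of initial phases.

Equal transfers served at equal rates cannot overtake each other. Let *job* $k\ge0$ be iteration $\lfloor k/N\rfloor$ of worker $k \bmod N$, and let $a_k$ be its start time. Jobs pass every link in the order of their numbers. The long-run iteration time is

$$T=\liminf_{k\to\infty} Na_k/k .$$

No scheme achieves $T<\max(N,T_0)$, and R²SP attains this value (Sec. V).

### B. Prior Analyses and Their Limitations

**Throughput prediction.** Li et al. [3] predict ASP throughput by trace-driven simulation with equally shared links. They observe partial interleaving in real clusters, whose timings vary. Product-form queueing theory [4], [5] gives averages over a stationary ensemble. Such averages do not determine the behavior of a given deterministic launch.

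**Interleaving.** CASSINI [6] interleaves training jobs by explicit time shifts. MLCC [7] does so by unfair sharing, and analyzes its sliding mechanism for two jobs. Goel et al. [8] verify on small instances that TCP unfairness can have the same effect.

The closest work is that of Le roux tardif [9], on identical periodic jobs under symmetric sharing. It shows that the pairwise phase coupling vanishes and that the order of the jobs is preserved. It also shows that the three-body term preserves volume on one branch, where synchrony is unstable. To our knowledge, neither a sharp long-run slowdown bound nor a throughput formula in terms of the launch times was known for general $N$.

**Box-ball systems.** Pitman's transform [10] describes the box-ball system [11], [12] and the ultra-discrete Toda lattice [13]. Time-averaged currents of the periodic box-ball system are known in terms of vacancy numbers; see [14]. Our function $P$ below is an analogue of those numbers, and our induction adapts the classical elimination of shortest runs [15]. What we add is the connection to bandwidth sharing and the solution of the closed training loop. Theorem 1 also covers launches for which that connection breaks down.

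## III. Motivation

### A. Collision Deep Dive

Consider three workers that pull, compute and push for one unit each. Starting at times $-1/2$, $1/2$ and $3/2$, they would never collide, and $T=3$. Now let the first worker be late by $1/2$.

| Job | Worker | Pull | Push |
|---|---|---|---|
| 0 | 0 | $[0,\,1.5]$ | $[2.5,\,3.5]$ |
| 1 | 1 | $[0.5,\,2.5]$ | $[3.5,\,5]$ |
| 2 | 2 | $[1.5,\,3]$ | $[4,\,5.5]$ |
| 3 | 0 | $[3.5,\,4.5]$ | $[5.5,\,6.5]$ |

TABLE I: The first four jobs after one late start.

Jobs 4, 5 and 6 start at times $5$, $5.5$ and $6.5$. This is the launch pattern again, with the workers' roles rotated. Four jobs take five time units, so $T=15/4$. One late start has slowed training by 25% permanently.

### B. Insights

In Table I, workers 0 and 1 do separate. In doing so, they pass a collision of the same size to workers 1 and 2. This suggests tracking the collisions themselves as they travel through the sequence of jobs.

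## IV. Contention without Coordination

We state the definitions and results here. The proofs are in the Appendix.

### A. The Collision Spectrum

Put $S_k=a_k-k$. For $i<j$, the difference $S_i-S_j$ measures how far jobs $i,\dots,j$ fall short of unit spacing. For $x\ge0$, define

$$V(x)=\max\sum_{b}\big(S_{i_b}-S_{j_b}-x\big), \tag{1}$$

where the maximum is over all families of *blocks* $0\le i_1<j_1<i_2<j_2<\dots\le N-1$, including the empty family. This is the downward truncated variation [16] of the launch.

The function $V$ is convex and piecewise linear with integer slopes, and it vanishes for large $x$. Hence

$$V(x)=\sum_j(\lambda_j-x)_+$$

for a unique finite list $\lambda_1\ge\lambda_2\ge\dots>0$, which we call the *collision spectrum*. We set $\lambda_1=0$ if the list is empty. The number $\lambda_1=\max_{i\le j<N}(S_i-S_j)$ is the largest backlog that a worker finds at its first transfer.

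### B. A Lower Bound for Every Launch

**Theorem 1.** (Persistence) *Under Assumptions 1–3, suppose that $\lambda_1>0$, and let $\delta=\min(\lambda_1,1/2)$. Then ASP satisfies*

$$T\ \ge\ T_0+\frac{2p\delta\,(s+N\delta)}{N(s+p\delta)+2(N-p)\delta}. \tag{2}$$

*For all $p,N,T_0$ satisfying Assumption 3 and every $\delta\in(0,1/2]$, equality holds for the launch $a_0=0$, $a_k=k-\delta$ $(1\le k<N)$.*

The extremal launch is a back-to-back schedule whose first worker is late by $\delta$. Further collisions can never compensate for that one.

### C. The Exact Iteration Time

Define

$$P(x)=s+px+2V(x),\qquad I=\int_0^\infty\frac{dx}{P(x)^2}. \tag{3}$$

**Theorem 2.** (Exact Cost) *Under Assumptions 1–3, suppose that $0<\lambda_1\le1/2$. Under ASP, no transfer ever finds a backlog above $\lambda_1$, and at most two transfers share a link at a time. Moreover, $a_k=kT/N+O(1)$, where*

$$T=N+\frac{N}{p/P(0)+p(N-p)I}. \tag{4}$$

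In this range, the launch times affect the long-run speed only through the spectrum. It does not matter which workers collide first.

### D. Larger Collisions and Saturated Links

**Theorem 3.** (Cascade) *Fix $p\ge2$, $\lambda\in(1/2,1)$, an integer $q\ge2$ and $\eta>0$. There are $N$, $T_0$ and a launch that satisfy Assumptions 1–3, have spectrum $\{\lambda\}$, and lead under ASP to $q$ workers beginning transfers on one link within time $\eta$ of each other.*

When $N>T_0$, the best possible value is $T=N$. Here we prove a weaker statement, using the classical product-form measure [4], [5].

**Proposition 1.** (Saturation) *Under Assumptions 1 and 2 with $N>T_0$, ASP has $T>N$ for Lebesgue-almost every launch.*

## V. Implications for Implementation

**Evaluating the formula.** If $P$ is affine on $[x,y]$, that interval contributes $(y-x)/(P(x)P(y))$ to $I$. The tail beyond $\lambda_1$ contributes $1/(p(s+p\lambda_1))$. So $I$ is a sum of at most $\lfloor N/2\rfloor+1$ terms.

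**Enforcing a gap.** We model the R²SP coordinator as releasing job $k$ once its worker is ready and a time $\gamma$ has passed since $a_{k-1}$. If $\gamma\ge1$, no collision occurs, and

$$a_k=\max(a_{k-N}+T_0,\ a_{k-1}+\gamma)\qquad(k\ge N).$$

Induction gives $T=\max(T_0,N\gamma)$, so $\gamma=1$ is optimal.

**Relaxing the gap.** To tolerate timing noise, the implementation in [1] uses $\gamma=rT/N$, with relaxation factor $r=0.8$. This gap can be shorter than a transfer.

**Corollary 1.** *Under Assumptions 1–3, let $\gamma<1$ and $0<\lambda_1\le\min(1-\gamma,1/2)$. Then the coordinator never delays a job, and the iteration time is given by (4) and exceeds $T_0$.*

Indeed, Theorem 2 gives $a_{k+1}-a_k\ge1-\lambda_1\ge\gamma$ along the ASP trajectory. A gap of one transfer time is therefore necessary and sufficient to remove contention from every launch.

## VI. Evaluation

### A. Exact Instances

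We report exact calculations rather than testbed measurements. Table II compares (4) with periodic trajectories obtained directly from the dynamics. The two agree in each case.

| $N$ | $T_0$ | Launch times | Spectrum | Trajectory | $T$ from (4) |
|---|---|---|---|---|---|
| 3 | 3 | $0,\frac12,\frac32$ | $\frac12$ | $a_{k+4}=a_k+5$ | $15/4$ |
| 3 | $7/2$ | $0,\frac12,\frac32$ | $\frac12$ | $a_{k+11}=a_k+\frac{31}2$ | $93/22$ |
| 4 | 4 | $0,\frac12,2,\frac{11}4$ | $\frac12,\frac14$ | $a_{k+10}=a_k+12$ | $24/5$ |
| 16 | 16 | $2j,\ 2j+0.82$ for $0\le j<8$ | $0.18$, eight times | $a_{k+16}=a_k+16.36$ | $16.36$ |

TABLE II: Four instances with $p=2$.

In the last row, the relaxed gap $0.8\,T/N=0.818$ is below every actual gap. The coordinator stays inactive although every transfer collides.

### B. Sensitivity Analysis

For $p=2$, the cost of a single collision of size $\delta\le1/2$ is

$$T-T_0=\frac{4\delta(s+N\delta)}{Ns+4(N-1)\delta}.$$

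As $s\to\infty$, this tends to $4\delta/N$: two workers each lose $\delta$ on two links. At $s=0$ it equals $N\delta/(N-1)$, because the collision sweeps through the whole cluster. These costs are measured in transfer times, so the relative slowdown guaranteed by Theorem 1 is small for large $N$.

## VII. Conclusion

Under Assumptions 1–3, uncoordinated workers that collide at launch never settle into a collision-free round-robin schedule. We bounded the resulting cost for every launch, and computed it exactly when $\lambda_1\le1/2$. We have no exact formula for larger collisions or saturated links. Our model also excludes timing noise, unfair transport protocols and slow client-side links, each of which can change the dynamics.

## References

[1] J. Zhang, C. Chen, Z. Gan, W. Wang, B. Li, and M. Guo, "Mitigating server-side communication bottlenecks in distributed learning with round-robin participant coordination," *IEEE Trans. Netw.*, DOI 10.1109/TON.2025.3644644.

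[2] C. Chen, W. Wang, and B. Li, "Round-robin synchronization: Mitigating communication bottlenecks in parameter servers," in *IEEE INFOCOM*, 2019.

[3] Z. Li, W. Yan, M. Paolieri, and L. Golubchik, "Throughput prediction of asynchronous SGD in TensorFlow," in *ACM/SPEC ICPE*, 2020.

[4] F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios, "Open, closed, and mixed networks of queues with different classes of customers," *J. ACM*, vol. 22, 1975.

[5] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[6] S. Rajasekaran, M. Ghobadi, and A. Akella, "CASSINI: Network-aware job scheduling in machine learning clusters," in *USENIX NSDI*, 2024.

[7] A. A. Zabreyko, S. Narang, S. Rajasekaran, and M. Ghobadi, "MLCC: A congestion control technique to accelerate ML training," arXiv:2402.09589.

[8] S. Goel, B. Mikek, J. Aly, V. Arun, A. Saeed, and A. Akella, "A performance verification methodology for resource allocation heuristics," arXiv:2301.04205.

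[9] B. Le roux tardif, "Anonymous sharing is pairwise phase-blind," arXiv:2607.28377, 2026.

[10] J. W. Pitman, "One-dimensional Brownian motion and the three-dimensional Bessel process," *Adv. Appl. Probab.*, vol. 7, 1975.

[11] D. Takahashi and J. Satsuma, "A soliton cellular automaton," *J. Phys. Soc. Japan*, vol. 59, 1990.

[12] D. A. Croydon, T. Kato, M. Sasada, and S. Tsujimoto, "Dynamics of the box-ball system with random initial conditions via Pitman's transformation," arXiv:1806.02147.

[13] D. A. Croydon, M. Sasada, and S. Tsujimoto, "Dynamics of the ultra-discrete Toda lattice via Pitman's transformation," arXiv:1904.13185.

[14] A. Kuniba, G. Misguich, and V. Pasquier, "Generalized hydrodynamics in box-ball system," arXiv:2004.01569.

[15] D. Yoshihara, F. Yura, and T. Tokihiro, "Fundamental cycle of a periodic box-ball system," arXiv:nlin/0208042.

[16] R. M. Łochowski, "Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: Their characteristics and applications," *Stochastic Process. Appl.*, vol. 121, 2011.

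## Appendix

Constants in $O(1)$ may depend on the cluster and the launch, but not on the job number.

### A. One Link

For job $k$ on link $t$, we use the following quantities.

- $S^t_k$ is its arrival time minus $k+t+c_0+\dots+c_{t-1}$. Thus $S^0_k=S_k$.
- $M^t_k=\max_{j\le k}S^t_j$.
- $W^t_k$ is its *backlog*: the unfinished work of lower-numbered jobs when it arrives.
- $A^t_k$ is the work already done on higher-numbered jobs when it leaves.
- $o^t_k$ is the work it receives while job $k+1$ is present. This equals the work job $k+1$ receives while job $k$ is present.

We extend these arrays to all *rows* $t\ge0$ by

$$S^{t+p}_k=S^t_{k+N}-s,\qquad M^{t+p}_k=M^t_{k+N}-s, \tag{5}$$

and by the same index shift, without subtracting $s$, for $W$, $A$ and $o$. Row $t$ then begins at index $-N\lfloor t/p\rfloor$. In every row, $S^{t+1}_k-S^t_k$ is the time job $k$ spends on the link, minus one.

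A *busy period* is a job with zero backlog together with the maximal following run of jobs with positive backlog.

**Lemma 1.** *The following hold in every row.*

*(a) $W^t_k=M^t_k-S^t_k$ and $S^{t+1}_k=M^t_k+A^t_k$. The value $M^t_k$ is constant on a busy period, and the last job of a busy period has $A^t_k=0$.*

*(b) $o^t_k\le W^t_{k+1}$, with equality unless $o^t_{k-1}+o^t_k>1$. Also $o^t_k\le A^t_k$, with equality unless $o^t_k+o^t_{k+1}>1$.*

*Proof.* We omit the superscript $t$.

(a) Lindley's recursion reads $W_{k+1}=(W_k+S_k-S_{k+1})_+$, which gives $W=M-S$. Hence $M$ is constant on a busy period.

Let $i$ be the first job in the busy period of $k$, so that $S_i=M_k$. Between the arrival of $i$ and the departure of $k$, the link is always busy and performs work $k-i+1+A_k$. This gives the second identity. The last job of a busy period leaves no later than the next arrival, so it has $A=0$.

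(b) The number $o_k$ is the remaining work of job $k$ when job $k+1$ arrives. It is also the work done on job $k+1$ when job $k$ leaves. This gives both inequalities.

The first can be strict only if jobs $k-1,k,k+1$ are present together for a positive time, and the second only if jobs $k,k+1,k+2$ are. In either case, the middle job is accompanied by a neighbor throughout its service, and by both neighbors for part of it. Its two overlaps therefore sum to more than one. ∎

Part (a) gives $S^{t+1}_k\ge M^t_k$. With (5), this yields

$$S^t_{k+N}\ge M^t_k+s. \tag{6}$$

If $s\ge0$, jobs $k$ and $k+N$ therefore cannot share a busy period. Each busy period then has at most $N$ jobs.

### B. Proof of Theorem 1

Define the *gain* of the cell $(t,k)$ by

$$G^t_k=M^{t+1}_k-M^t_k=A^t_k+W^{t+1}_k\ge0 .$$

**Lemma 2.** *(i) If $W^t_k>0$, then $G^t_j\ge\min(W^t_k,1/2)$ for every $j$ from $k-1$ to the end of the busy period of $k$.*

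*(ii) For $t,k\ge1$, we have $G^{t-1}_{k+1}+G^{t+1}_{k-1}\ge\min(G^t_k,1/2)$.*

*Proof.* (i) By Lemma 1(b), some $i\in\{k-2,k-1\}$ has $A^t_i\ge o^t_i\ge\min(W^t_k,1/2)$. Since $o^t_i>0$, this job lies in the busy period of $k$. For the stated $j$, we get $M^{t+1}_j\ge S^{t+1}_i=M^t_j+A^t_i$.

(ii) Part (i) gives $G^{t+1}_{k-1}\ge\min(W^{t+1}_k,1/2)$. It suffices to show that $G^{t-1}_{k+1}\ge\min(A^t_k,1/2)$, and we may assume $A^t_k>0$.

By Lemma 1(b), some $j\in\{k+1,k+2\}$ has $W^t_j\ge o^t_{j-1}\ge\min(A^t_k,1/2)$. Then $M^t_j=M^t_{k+1}$, and

$$M^{t-1}_{k+1}\le M^{t-1}_j\le S^t_j=M^t_{k+1}-W^t_j .\qquad ∎$$

**Step 1: Following one collision.** Choose $k_0$ with $W^0_{k_0}\ge\delta$. Given $k_t$ with $W^t_{k_t}\ge\delta$, let $k_{t+1}$ be the last job of its busy period in row $t$. Lemma 2(i) gives

$$G^t_k\ge\delta\qquad(k_t-1\le k\le k_{t+1}). \tag{7}$$

Since $A^t_{k_{t+1}}=0$, we obtain $W^{t+1}_{k_{t+1}}\ge\delta$, so the construction continues. The busy period also contains job $k_t-1$, so $n_t=k_{t+1}-k_t$ lies in $[0,N-2]$.

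By (7), $M^{t+1}_{k_{t+1}}\ge M^t_{k_t}+\delta$. For an integer $R\ge1$, put $K=k_{pR}+NR$. Then (5) gives

$$M^0_K\ge R(s+p\delta). \tag{8}$$

**Step 2: Counting its gains.** For $t\ge1$, split the index range $J_t=[k_{t-1}-1,\ k_{t+2}]$ into left, middle and right parts:

$$[k_{t-1}-1,\ k_t-2],\qquad[k_t-1,\ k_{t+1}],\qquad[k_{t+1}+1,\ k_{t+2}].$$

By (7), the middle part of row $t$ has total gain at least $\delta(n_t+2)$.

For $t\ge2$, apply Lemma 2(ii) to the $n_t$ cells $(t,k)$ with $k_t\le k<k_{t+1}$. The cells $(t-1,k+1)$ form the right part of row $t-1$, and the cells $(t+1,k-1)$ form the left part of row $t+1$. These two parts together have gain at least $\delta n_t$. Since $\sum_{t<pR}(n_t+1)=K-(N-p)R-k_0$, we get

$$\sum_{t=1}^{pR-2}\sum_{k\in J_t}G^t_k\ \ge\ 2\delta\big(K-(N-p)R\big)-O(1). \tag{9}$$

**Step 3: Comparing with the total gain.** By (5), the cell $(t,k)$ is a copy of the cell $(t\bmod p,\ k+N\lfloor t/p\rfloor)$. No cell is used twice in (9), because $J_t$ ends before $J_{t+p}+N$ begins. Indeed, $p\ge2$ gives

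$$k_{t+2}\le k_{t+1}+N-2<k_{t+p-1}-1+N .$$

All reduced indices lie in $[0,K-N]$. The left side of (9) is therefore at most

$$\sum_{k=0}^{K-N}\sum_{t=0}^{p-1}G^t_k=\sum_{k=0}^{K-N}\big(M^0_{k+N}-M^0_k-s\big)\le NM^0_K-sK+O(1).$$

Since $N\ge p$, we can eliminate $R$ by (8):

$$(s+2\delta)K\le\Big(N+\frac{2(N-p)\delta}{s+p\delta}\Big)M^0_K+O(1).$$

Successive values of $K$ differ by a bounded amount. Also, $M^0$ is nondecreasing, and $S_{k+N}\ge M^0_k$ by (6). Hence

$$\liminf_{k\to\infty}\frac{S_k}{k}\ge\frac{(s+2\delta)(s+p\delta)}{N(s+p\delta)+2(N-p)\delta}.$$

Since $a_k=k+S_k$, this rearranges to (2).

**Step 4: Equality.** The stated launch has $V(x)=(\delta-x)_+$. Thus $P(0)=s+2\delta$ and

$$I=\frac{\delta}{(s+2\delta)(s+p\delta)}+\frac1{p(s+p\delta)} .$$

Substituting into (4), which is proved independently below, gives equality in (2). ∎

### C. Proof of Theorem 2

**Step 1: Backlogs stay small.** Suppose that some arrival finds a backlog above $\lambda_1$. Take an earliest one, say job $j$ on link $t$. Then $S^t_i-S^t_j>\lambda_1$ for some $i<j$.

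First suppose that $t=0$ and $i<N$. The case $j<N$ contradicts the definition of $\lambda_1$. So does the case $j\ge N$, because (6) and Assumption 2 give $S_j\ge s\ge S_{N-1}$.

Otherwise, both jobs come from the preceding link. If $t=0$, we relabel them in row $p$ by (5). Lemma 1(a) then gives $A^{t-1}_i>\lambda_1$. However, every job that arrived on that link strictly before job $i$ left found a backlog of at most $\lambda_1\le1/2$. Job $i+1$ is such a job, so $o^{t-1}_i\le\lambda_1<A^{t-1}_i$. Hence job $i+2$ is such a job too, and $o^{t-1}_i+o^{t-1}_{i+1}\le1$. This contradicts Lemma 1(b).

All overlaps are therefore at most $1/2$. So three transfers never share a link, and $A^t_k=W^t_{k+1}$. For a sequence $S=(S_k)_{k\ge0}$ with running maximum $M$, define

$$\Psi(S)_k=M_k+M_{k+1}-S_{k+1}.$$

Each link applies $\Psi$, and hence $S_{k+N}=\Psi^p(S)_k+s$.

Call a sequence $S$ an *$(n,s)$-orbit*, where $n\ge1$ and $s\ge0$, if

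$$S_{n-1}\le S_0+s,\qquad S_{k+n}=\Psi^p(S)_k+s\quad(k\ge0),$$

the difference $M_k-S_k$ is bounded, and $P(0)>0$. Here $V$, $P$ and $I$ are built from $s$ and the first $n$ terms. We do not require $n\ge p$.

Put $\ell_k=\sum_{j<k}|S_{j+1}-S_j|$. We will prove that every orbit satisfies

$$P(0)\,k=(n-p)\ell_k+pS_k+O(1), \tag{10}$$

$$\ell_k=pP(0)I\,S_k+O(1). \tag{11}$$

For $n=N$, these give $k=\big(p/P(0)+p(N-p)I\big)S_k+O(1)$, which proves the theorem.

We first note that orbits have bounded increments. If $M_k-S_k\le\Lambda$ for all $k$, then $\Psi(S)_k$ and its running maximum both lie in $[M_k,M_k+\Lambda]$. Iterating gives $S_{k+n}\le M_k+p\Lambda+s$. So $M$, and hence $S$, has bounded increments. For $t\le p$, the running maximum of $\Psi^t(S)$ at index $k$ is $S_k+O(1)$.

**Step 2: A link is a Pitman transform.** Let $X$ be a continuous piecewise linear path with slopes $\pm1$. Its Pitman transform is

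$$\Pi X(x)=2\max_{0\le y\le x}X(y)-X(x).$$

A sequence $S$ with $S_0\ge X(0)$ *traces* $X$ if the path moves monotonically from $X(0)$ to $S_0$, then to $S_1$, and so on. We write $\ell_k$ for the time at which it reaches $S_k$. This agrees with the earlier definition when $X(0)=S_0$.

The next lemma extends the description of turning points in [13, Lemma 2.1] to arbitrary tracing sequences.

**Lemma 3.** *If $S$ traces $X$, then $\Psi(S)$ traces $\Pi X$, at the times*

$$\ell'_k=\ell_{k+1}-(M_{k+1}-M_k)\in[\ell_k,\ell_{k+1}]. \tag{12}$$

*Proof.* On $[\ell_k,\ell'_k]$ the running maximum is constant, so $\Pi X=2M_k-X$. On $[\ell'_k,\ell_{k+1}]$ the path is at its running maximum, so $\Pi X=X$ rises. Hence

$$\Pi X(\ell'_k)=2M_{k+1}-S_{k+1}-(M_{k+1}-M_k)=\Psi(S)_k .$$

It remains to check that $\Pi X$ is monotone on $[\ell'_{k-1},\ell'_k]$, where $\ell'_{-1}=0$. This is clear if $\ell'_{k-1}=\ell_k$. Otherwise $S_k=M_k$, so $X$ can only descend on $[\ell_k,\ell'_k]$. Then $\Pi X$ rises on the whole interval. ∎

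**Step 3: Proof of (10).** Let the orbit $S$ trace $X$, with $X(0)=S_0$. Let $\ell^{(t)}_k$ be the times at which $\Psi^t(S)$ traces $\Pi^tX$.

The value $V(0)$ is the total descent of $S_0,\dots,S_{n-1}$. Also, $S_{n-1}\le S_0+s\le S_n$. On its way from $S_{n-1}$ to $S_n$, the path thus reaches the level $S_0+s$ at time $s+2V(0)=P(0)$. The orbit relation now gives

$$\ell_{k+n}=P(0)+\ell^{(p)}_k,\qquad X(x+P(0))=\Pi^pX(x)+s\quad(x\ge0). \tag{13}$$

In particular, $\ell_k\to\infty$, so $X$ is defined on $[0,\infty)$.

By (12), $\ell'_k-\ell_k=(\ell_{k+1}-M_{k+1})-(\ell_k-M_k)$. Sum this over $k<K$ and over the $p$ applications of $\Psi$. Since $\ell_K\le\ell^{(t)}_K\le\ell_{K+t}$, we obtain

$$\sum_{k<K}\big(\ell^{(p)}_k-\ell_k\big)=p(\ell_K-S_K)+O(1).$$

By (13), the left side equals $n\ell_K-KP(0)+O(1)$. This proves (10).

**Step 4: Reduction of (11) to turning points.** Because increments are bounded, (11) is equivalent to $x=pP(0)I\,X(x)+O(1)$. We prove it by induction on the number $m$ of maximal descents of $X$ in $[0,P(0)]$.

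If $m=0$, then (13) shows that $X$ rises forever. Also $P(x)=s+px$, so $pP(0)I=1$, as required.

Let $m\ge1$. The paths $\Pi^tX$ with $t\ge1$ stay at or above $X(0)$, and by (13) so does $X$ after time $P(0)$. Hence every descent of these paths ends. At the end of a descent of a path $Y$, the path $\Pi Y$ begins to descend. By (13), $X$ therefore has infinitely many descents. Let $Z_0>Z_1<Z_2>\cdots$ be its successive peak and valley values.

Put $Z'=\Psi(Z)$, and let $M$ now denote the running maximum of $Z$. Direct calculation gives

$$Z'_{2j}-Z'_{2j+1}=\min(M_{2j},Z_{2j+2})-Z_{2j+1},\qquad Z'_{2j}-Z'_{2j-1}\ge Z_{2j}-Z_{2j+1}, \tag{14}$$

where $Z'_{-1}=X(0)$. Thus $Z'$ alternates strictly, and by Lemma 3 it is the sequence of turning values of $\Pi X$. Since $\Pi^pX$ begins by rising, (13) gives $Z_{k+2m}=\Psi^p(Z)_k+s$. Also $Z_{2m-1}\le S_0+s\le Z_0+s$.

In (1), we may remove a non-descending step from either end of a block, extend a block along a non-ascending step, and merge blocks that meet. None of these moves lowers the objective. So the maximum is attained by blocks that run from a peak to a valley.

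It follows that $Z$ is a $(2m,s)$-orbit with the same $V$ and $P$ as $S$. Its path is $X$ without the initial rise. It therefore suffices to prove (11) for $Z$.

**Step 5: Removing the shortest leg.** A *leg* is the part of a path between consecutive turning points. Let $\varepsilon>0$ be the length of the shortest of the first $2m-1$ legs of $X$.

By (12) and (14), each leg of $\Pi X$, and also its initial rise, is at least as long as some leg of $X$ that ends no later. By (13), each leg of $X$ after the first $2m-1$ is therefore at least as long as an earlier leg. Hence all legs of $X,\Pi X,\dots,\Pi^pX$ have length at least $\varepsilon$.

Let a tilde denote adding $\varepsilon$ to every odd-indexed term. This leaves the running maxima of $Z,\Psi(Z),\dots,\Psi^p(Z)$ unchanged. The definition of $\Psi$ then gives $\Psi(\tilde Z)=\widetilde{\Psi(Z)}-\varepsilon$, and likewise for the iterates. Therefore

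$$\tilde Z_{k+2m}=\Psi^p(\tilde Z)_k+s+p\varepsilon .$$

Also $\tilde Z_{2m-1}\le\tilde Z_0+s+\varepsilon$, so $\tilde Z$ is a $(2m,s+p\varepsilon)$-orbit. One of its first $2m-1$ legs has vanished, so it has fewer than $m$ initial descents. We write $\tilde V,\tilde P,\tilde I,\tilde\ell$ for its associated quantities.

For both $Z$ and $\tilde Z$, the maximum in (1) is attained by blocks from an even index to an odd index. Each such block loses exactly $\varepsilon$ on passing to $\tilde Z$. Hence

$$\tilde V(x)=V(x+\varepsilon),\qquad\tilde P(x)=P(x+\varepsilon).$$

For $x\le\varepsilon$, a family of $b\le m$ such blocks of $Z$ has value at most $\tilde V(0)+b(\varepsilon-x)$. The family of all $m$ descents attains this bound with $b=m$. So $P$ is affine on $[0,\varepsilon]$, and

$$P(0)=P(\varepsilon)+(2m-p)\varepsilon,\qquad I=\tilde I+\frac{\varepsilon}{P(0)P(\varepsilon)}. \tag{15}$$

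The induction hypothesis and (10), both applied to $\tilde Z$, give

$$\tilde\ell_k=pP(\varepsilon)\tilde I\,Z_k+O(1),\qquad k=\Big(\frac p{P(\varepsilon)}+p(2m-p)\tilde I\Big)Z_k+O(1).$$

The total variation of $Z_0,\dots,Z_k$ is $\tilde\ell_k+\varepsilon k$. By (15), this equals $pP(0)I\,Z_k+O(1)$, which is (11). ∎

### D. Proof of Theorem 3

We first pass finitely many jobs through successive empty links, and record the vector of gaps between consecutive jobs. Start with two jobs at gap $1-\lambda$, and allow three operations.

- *Pass* the jobs through one more link.
- *Drop* the first job if the first gap exceeds one. That job is never delayed again, so it never meets the others.
- *Append* a job at any gap $g\ge1$ behind the last one.

An appended job can be regarded as present from the launch. If it is appended at stage $t$ behind job $e$, give it the constant value $S=S^t_e+g-1$ at all earlier stages. By Lemma 1(a), this is at least $M^u_e$ for every $u<t$, so it finds those links empty. It is also at least $S^0_e$. The launch sequence is thus $(0,-\lambda)$ followed by nondecreasing terms, and its spectrum remains $\{\lambda\}$.

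Let $\mathcal R$ be the closure of the set of reachable gap vectors. Departure times depend continuously on arrival times, so all three operations preserve $\mathcal R$.

For three jobs with gaps $(g,h)$, following the service rates shows that one pass gives

$$(g,h)\mapsto\begin{cases}(2g,\ h/2)&\text{if } g+h/2\le1,\\ (2-h,\ g+h-1)&\text{if } g<1<g+h/2\text{ and } g+h\le2.\end{cases} \tag{16}$$

**A single gap can be reduced.** Suppose that $(\varepsilon)\in\mathcal R$, with $0<\varepsilon<1/2$. Append a job at gap one. Let $j\ge1$ be the first integer with $2^j\varepsilon+2^{-j-1}>1$. After $j$ passes, the gaps are $(2^j\varepsilon,2^{-j})$. There are three cases.

1. If $2^j\varepsilon>1$, drop the first job. The remaining gap is $2^{-j}<\varepsilon$.
2. If $2^j\varepsilon<1$, pass once more. The first gap becomes $2-2^{-j}>1$, and the second becomes $\varepsilon-(2^j-1)(2^{-j}-\varepsilon)<\varepsilon$. Drop the first job.
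3. If $2^j\varepsilon=1$, then $j\ge2$, and $2^i\varepsilon+2^{-i-1}<1$ for $0\le i<j$. In this case, append the third job at gap $2-\varepsilon-z$ instead, with $z>0$ small. One pass gives $(\varepsilon+z,1-z)$, and $j$ more give $(1+2^jz,\ \varepsilon(1-z))$. Drop the first job.

The single gaps in $\mathcal R$ form a closed set containing $1-\lambda<1/2$. Its minimum must therefore be zero.

**A tie absorbs followers.** Suppose that $b\ge2$ simultaneous jobs are followed by one job at gap $g\le1$. One pass keeps the tie and changes the gap to $g/b$. Hence, if $\mathcal R$ contains a tie of $b$ jobs, it contains a tie of $b+1$ jobs. By induction it contains a tie of $q$ jobs. So some finite run brings $q$ jobs within time $\eta$ of each other.

**Closing the loop.** Append further jobs until the run has $N\ge p$ jobs in total, counting the dropped ones. Assign one worker to each. The spread of the jobs is bounded over the finite run. For large enough $T_0$, each round of iterations in this run clears every link before the next round reaches it. The training loop then reproduces the run, and Assumptions 2 and 3 hold. ∎

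### E. Proof of Proposition 1

Describe worker $i$ by its phase $\theta_i\in\mathbb R/T_0\mathbb Z$, measured in uncontended time. Each link is an arc of length one. The speed $v_i$ is $1/\nu_t$ on link $t$, where $\nu_t$ is the number of workers there, and is one elsewhere.

Let $h(\theta)=\prod_t\nu_t!$. The product $hv_i$ is the same expression computed without worker $i$, so it does not depend on $\theta_i$. The field $hv$ is thus piecewise constant, and its normal component is continuous across every wall. All speeds are at least $1/N$, so the walls are crossed transversally. The flow therefore preserves the finite measure $h\,d\theta$, which is equivalent to Lebesgue measure.

Let $E$ be the set of states in which the last link is empty. By Birkhoff's ergodic theorem, the long-run fraction $f(\theta)$ of time spent in $E$ exists almost everywhere. On the invariant set $\{f=0\}$, the indicator of $E$ has the same integral as $f$. Hence $f>0$ almost everywhere on $E$.

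If $a_{N-1}<\tau<T_0-1$, all workers have started by time $\tau$ and none has reached the last link. So $\theta(\tau)\in E$. The map $(a_1,\dots,a_{N-1},\tau)\mapsto\theta(\tau)$ is piecewise affine, with finitely many pieces. It is also injective, because running the system backward recovers each $\tau-a_i$, and $a_0=0$. Preimages of null sets are therefore null.

By Fubini's theorem, for almost every launch the last link is idle for a fraction $f>0$ of the time. It then completes transfers at rate $1-f$, and $T=N/(1-f)>N$. ∎
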